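# A Short Proof of the M-Best Semiring Theorem, with Its Exact Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flerova, Rollon and Dechter base their algorithms for the m best solutions of a graphical model on the theorem that the m-best valuations form a semiring. We give a short proof. Multiplication by a single valuation is additive, so distributivity follows by summation, and associativity then needs checking only on singletons. The theorem as printed, for sets of distinct valuations over any totally ordered commutative semiring, is false. Our proof covers exactly the structures for which it is true, which we call *m-strict*. They include those of the MPE, CSP and Weighted CSP tasks. If tied valuations are kept, the same proof covers every totally ordered commutative semiring. In both settings we derive the correctness of *elim-m-opt* and the bound computed by *mbe-m-opt*.

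## 1 Introduction

An optimal solution of a combinatorial problem says nothing about how close its competitors come. A user who wants to know whether a most probable explanation is clear-cut, or who needs alternatives to a cheapest plan, asks for the m best solutions.

The classical method of Lawler [11] obtains them through repeated calls to an optimizer. Flerova, Rollon and Dechter [6] instead run Bucket Elimination once, on tables whose entries are sets of at most m valuations. Their central result [6, Theorem 3] states that these sets form a semiring. Its proof follows a hypothetical misplaced element through one case analysis for associativity, and through a longer one, inside an induction on m, for distributivity. For related structures there is a shorter argument, which builds a semiring of untruncated sets and shows that truncation is a homomorphism [8, 16].

Our aim is a proof that needs neither the case analyses nor the second semiring. We write the product of S and T as a sum of copies of T, each multiplied by one element of S. Then the only thing to check about multiplication is what one fixed factor does to a sorted list.

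This check also reveals a missing hypothesis. A factor may merge two good valuations, making room for one that has already been discarded. We show that this refutes the printed theorem on a three-element semiring, so no proof of its unrestricted form is possible. We prove it under a condition, m-strictness, that is necessary as well as sufficient. We also prove it for every totally ordered commutative semiring when ties are counted with multiplicity.

Section 2 fixes notation and Section 3 presents the semiring theorem. Sections 4 and 5 apply it to Bucket and Mini-Bucket Elimination. Section 6 compares the argument with earlier ones, and Section 7 concludes. The three theorems are proved in the appendices, using no result of [6].

## 2 Background

### 2.1 Valuation Structure

As in [6], a *commutative semiring* is a set with two associative and commutative operations, combination and addition, where the first distributes over the second. Neutral elements are not required.

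**Definition 1 (optimization semiring).** *An optimization semiring, or totally ordered commutative semiring, is a commutative semiring on a totally ordered set $\mathbf A$ whose addition is $\max$.*

Elements of $\mathbf A$ are *valuations*, and their combination is written $ab$. Larger means better, and minimization is covered by reversing the order. Distributivity over $\max$ is equivalent to *monotonicity*: $a\ge b$ implies $ca\ge cb$.

### 2.2 Graphical Model

**Definition 2 (graphical model).** *A graphical model over $\mathbf A$ consists of variables $X_1,\dots,X_n$, $n\ge1$, with finite nonempty domains, and a finite family $\mathbf F$ of $\mathbf A$-valued functions. Each function depends on a set of variables, its scope, and every variable lies in some scope. A complete assignment $t$ has valuation $C(t)=\prod_{f\in\mathbf F}f(t)$.*

### 2.3 Bucket and Mini-Bucket Elimination

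Bucket Elimination [4] stores a function in bucket $\mathbf B_i$ if $X_i$ is the last variable of its scope. Constants go to $\mathbf B_1$. For $i=n,\dots,1$, it combines the functions of $\mathbf B_i$ and adds the results over all values of $X_i$. This gives a *message* $\lambda_i$ on the other variables of those functions. For $i>1$ the message is stored by the same rule, and $\lambda_1$ is the output.

Mini-Bucket Elimination [5] splits each bucket into nonempty parts and computes one message per part. Its output is the combination of the messages produced by $\mathbf B_1$.

## 3 M-best Optimization Task

Fix an optimization semiring $\mathbf A$ and an integer $m\ge1$. For finite $U\subseteq\mathbf A$, let $[U]$ consist of the $m$ largest elements of $U$, or all of them if there are fewer. Write $cU=\{cu\mid u\in U\}$.

**Definition 3 (m-best task).** *Let $V=\{C(t)\mid t\text{ a complete assignment}\}$. The m-best task is to compute $[V]$, with distinct assignments attaining its elements.*

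### 3.1 M-best Valuation Structure

**Definition 4 (m-space).** *The m-space $\mathbf A^m$ consists of the subsets of $\mathbf A$ of size at most $m$, with the operations*
$$S\oplus T=[S\cup T],\qquad S\otimes T=[\{st\mid s\in S,\ t\in T\}].$$

In [6], the symbols $[\cdot]$, $\oplus$ and $\otimes$ are written $Sorted^m$, $sort^m$ and $\otimes^m$.

We call these definitions the *set version*. It is the one formally defined in [6], and it ranks distinct valuations. In the *multiset version*, $U$, $V$, $S$ and $T$ are multisets. Unions add multiplicities, "$s\in S$" ranges over occurrences, and $[U]$ consists of the first $m$ entries of $U$ in non-increasing order. Two assignments with the same valuation then count as two solutions.

*Example 1.* Take $\mathbf A=\{1,2,3\}$ with combination $\min$, as in fuzzy constraint problems, and $m=2$. In the set version,
$$\{2\}\otimes(\{3,2\}\oplus\{1\})=\{2\},\qquad
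(\{2\}\otimes\{3,2\})\oplus(\{2\}\otimes\{1\})=\{2,1\}.$$
Thus Theorem 3 of [6] fails as printed. Its proof passes from $a>b$ to $ca>cb$, whereas monotonicity gives only $ca\ge cb$. In the multiset version both sides equal $\{2,2\}$.

### 3.2 The Semiring Theorem

**Definition 5 (m-strict).** *$\mathbf A$ is m-strict if, for all valuations $c$ and $a_1>\dots>a_{m+1}$,*
$$ca_m>ca_{m+1}\quad\text{implies}\quad ca_1>\dots>ca_m.$$

**Theorem 1 (m-best semiring).** *Let $\mathbf A$ be an optimization semiring and $m\ge1$.*

1. *In the set version, $(\mathbf A^m,\otimes,\oplus)$ is a commutative semiring if and only if $\mathbf A$ is m-strict.*
2. *In the multiset version, it is always a commutative semiring.*

Appendix A contains the proof. The hypothesis is usually immediate from the following test.

**Proposition 1.** *Suppose that $ca=cb$ with $a\ne b$ occurs only when $ca$ is the least element of $\mathbf A$. Then $\mathbf A$ is m-strict for every $m$.*

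*Proof.* If $ca_m>ca_{m+1}$, none of $ca_1\ge\dots\ge ca_m$ is the least element, so no two of them coincide. □

*Example 2.* The test applies to all three optimization structures listed in [6, Example 2]:

- MPE: the non-negative reals under multiplication, with worst valuation $0$.
- CSP: $\{0,1\}$ under conjunction, with worst valuation $0$.
- Weighted CSP: $\mathbb N\cup\{\infty\}$ under addition and the reversed order, with worst valuation $\infty$.

It also applies to every cancellative combination, and to Weighted CSP with costs capped at an upper bound.

## 4 Bucket Elimination for the m-best Task

### 4.1 The Algorithm and Its Correctness

Algorithm *elim-m-opt* of [6] replaces every input entry $f(t)$ by the singleton $\{f(t)\}$ and runs Bucket Elimination with the operations of $\mathbf A^m$. Assignments are recovered by recording where each retained valuation came from.

**Theorem 2 (elim-m-opt correctness).** *Let $\mathbf A$ be an optimization semiring and $m\ge1$. In the set version, elim-m-opt solves the m-best task for all graphical models over $\mathbf A$ if and only if $\mathbf A$ is m-strict. In the multiset version, it always does.*

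Appendix B contains the proof, which also covers Theorem 4 of [6].

### 4.2 The Set Version without Strictness

One might hope that another algorithm handles the set version efficiently over every optimization semiring, at least on simple graphs. The next observation rules this out unless P = NP.

**Proposition 2.** *Let $\mathbf A=\mathbb Q\cap[0,1]$, with its usual order and the combination $\min(1,a+b)$. The set version of the 2-best task over $\mathbf A$ is NP-hard, even when all functions are unary.*

*Proof.* Subset Sum asks whether some subfamily of given positive integers $w_1,\dots,w_n$ has a given sum $b$. It is NP-complete [7], and we may assume $w_i\le b<\sum_jw_j$ for all $i$. Take $X_i\in\{0,1\}$ and $f_i(X_i)=w_iX_i/(b+1)$. The best valuation is $1$. The second best is $b/(b+1)$ exactly when some subfamily has sum $b$. □

## 5 Mini-Bucket Elimination for the m-best Task

Algorithm *mbe-m-opt* of [6] runs Mini-Bucket Elimination on the same singleton tables. Its guarantee uses the following notion from that paper.

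**Definition 6 (m-best bound).** *$S\in\mathbf A^m$ is an m-best bound of $T\in\mathbf A^m$, written $S\succeq T$, if $S=T\oplus W$ for some $W\in\mathbf A^m$.*

**Theorem 3 (mbe-m-opt bound).** *Consider the set version over an m-strict optimization semiring, or the multiset version over any optimization semiring. For every graphical model and every choice of mini-buckets, mbe-m-opt returns an m-best bound of $[V]$.*

Appendix C contains the proof.

## 6 Related Work: the m-best Semirings

**Earlier m-best algebras.** Algebras of the $k$ best path lengths go back at least to Minieka and Shier [12]. Mohri [13] treats the $k$-tropical semiring, and Abo Khamis et al. [1] use such a semiring for database queries. Vieira [15] remarks that $K$-best semirings work with any monotonic product, so the statement of Theorem 1(2) should be regarded as known. The m-space used here, the two algorithms and the m-best bound are taken from [6].

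**Earlier proofs by homomorphism.** The closest argument, and the simplest earlier one we know, treats the truncated structure as an image of an untruncated one. Goodman [8] obtains the Viterbi-n-best semiring in this way. The general method is that of Wongseelashote's reductions [16], which Gurney and Griffin [10] study through congruences. For the m-space it has four steps:

1. Verify that all finite sets form a semiring under union and elementwise product.
2. Show that truncating an operand does not change a truncated union.
3. Show that truncating an operand does not change the truncated product of two arbitrary sets.
4. Transfer the axioms to the image.

Appendix A keeps step 2 and needs step 3 only when the other operand is a single valuation. That case concerns one sorted list. Steps 1 and 4 are replaced by a one-line calculation of distributivity, of which associativity is a formal consequence. The saving over the homomorphism method is modest, since that method is already short. Relative to [6], the induction on $m$ and both arguments by contradiction disappear.

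**Other related works.** Checking associativity on additive generators is the textbook device for semigroup algebras. Appendices B and C use the standard arguments for elimination over semirings [2, 4, 5], written out for completeness. Cancellation hypotheses are familiar from lexicographic products of path algebras [9] and from ranked enumeration [14], though we have not seen the exact condition of Definition 5 stated before. Proposition 2 is a routine reduction, in the spirit of the study of next solutions by Brafman et al. [3].

## 7 Conclusions

The semiring laws of the m-space reduce to the fact that one fixed factor commutes with selecting the m best. Over a totally ordered commutative semiring, this always holds for multisets, and it holds for sets exactly under m-strictness. The correctness and bounding guarantees of [6] therefore stand for MPE, CSP and Weighted CSP, while fuzzy problems in general need the multiset version. We have not re-examined the running-time bounds of [6].

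## A Proof of Theorem 1

**Sufficiency.** We treat sets over an m-strict $\mathbf A$ and multisets over any $\mathbf A$ together. Both operations are commutative by definition.

– *Associativity of $\oplus$.* Deleting an element does not change the $m$ best if $m$ others, each at least as large, remain. Hence $[[U]\cup W]=[U\cup W]$, and every bracketing of $S_1\oplus\dots\oplus S_r$ equals $[S_1\cup\dots\cup S_r]$. In particular, taking the empty sum to be $\emptyset$, for $S,T\in\mathbf A^m$ we have
$$S=\bigoplus_{s\in S}\{s\},\qquad S\otimes T=\bigoplus_{s\in S}sT. \tag{1}$$

– *One factor commutes with selection.* For every valuation $c$ and finite $U$,
$$c[U]=[cU]. \tag{2}$$
List $U$ as $u_1\ge\dots\ge u_k$. Then $cu_1\ge\dots\ge cu_k$, which proves (2) for multisets. For sets, if $k\le m$ or $cu_m=cu_k$, both sides are all of $cU$. Otherwise m-strictness, applied to $u_1>\dots>u_m>u_k$, makes $cu_1,\dots,cu_m$ distinct, so they are the $m$ best of $cU$.

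– *Distributivity.* By (2), $s(T\oplus R)=[sT\cup sR]=sT\oplus sR$. Summing over $s\in S$ and using (1) gives
$$S\otimes(T\oplus R)=(S\otimes T)\oplus(S\otimes R).$$

– *Associativity of $\otimes$.* Write $S$, $T$ and $R$ as sums of singletons and expand by distributivity. Both $(S\otimes T)\otimes R$ and $S\otimes(T\otimes R)$ become $\bigoplus_{s\in S,\,t\in T,\,r\in R}\{str\}$. If a factor is empty, both are $\emptyset$.

**Necessity in the set version.** Let $c$ and $a_1>\dots>a_{m+1}$ violate Definition 5, and put $T=\{a_1,\dots,a_m\}$ and $R=\{a_{m+1}\}$. Then $cT$ has fewer than $m$ elements, all greater than $ca_{m+1}$. So $ca_{m+1}$ belongs to $(\{c\}\otimes T)\oplus(\{c\}\otimes R)$, but not to $\{c\}\otimes(T\oplus R)=cT$. □

## B Proof of Theorem 2

Suppose first that we are in the multiset version or that $\mathbf A$ is m-strict. By Theorem 1, $\mathbf A^m$ is a semiring.

**Valuations.** Let $G_i$ be the combination of all functions in $\mathbf B_1,\dots,\mathbf B_i$ just before $\mathbf B_i$ is processed, and let $G_0$ be the output. Initially $G_n(t)=\{C(t)\}$.

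Eliminating a variable removes no other variable from the union of the scopes, so $\mathbf B_i$ is nonempty when it is processed. The functions in $\mathbf B_1,\dots,\mathbf B_{i-1}$ do not depend on $X_i$. Distributivity moves them outside the sum over $X_i$, giving $\bigoplus_{x_i}G_i=G_{i-1}$. Therefore
$$G_0=\bigoplus_t G_n(t)=\bigoplus_t\{C(t)\}=[V]. \tag{3}$$
The last two equalities are Theorem 4 of [6], and need no strictness.

**Assignments.** Label every input valuation with the empty assignment. Label a product with the union of the labels of its factors. When a valuation is retained from the summand $X_i=x_i$, add that assignment to its label. Break ties arbitrarily, and keep any one label when equal valuations merge in a set.

Each function is used in just one bucket. Hence functions that meet in a bucket were built from disjoint families of input functions, by eliminating disjoint sets of variables, and their labels never conflict. Combination and elimination thus preserve two properties of each table entry:

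- Each label, together with the entry's tuple, makes the input functions used so far in that entry combine to the labelled valuation.
- Different elements of the entry have different labels.

In the output, all input functions have been used and all variables eliminated. Its labels are the required distinct complete assignments.

**Necessity in the set version.** If $\mathbf A$ is not m-strict, take $c$, $a_1,\dots,a_{m+1}$ and $T$ as at the end of Appendix A. Let $X_1$ have one value and $X_2$ have the values $1,\dots,m+1$. Use the functions $f(X_1)=c$ and $g(X_1,j)=a_j$. The algorithm computes $\lambda_2=T$ and returns $cT$. But $V=cT\cup\{ca_{m+1}\}$ has at most $m$ elements, so $[V]=V\ne cT$. □

## C Proof of Theorem 3

By the semiring laws, $\succeq$ is transitive and is preserved by $\oplus$ and $\otimes$. Define $G_i$ as in Appendix B, now for *mbe-m-opt*. Let $g_1,\dots,g_p$ be the combinations of the mini-buckets of $\mathbf B_i$, with all variables other than $X_i$ fixed. The messages they produce combine to
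$$\bigotimes_{j=1}^p\bigoplus_{x}g_j(x)=\bigoplus_{y_1,\dots,y_p}\ \bigotimes_{j=1}^p g_j(y_j)\ \succeq\ \bigoplus_x\bigotimes_{j=1}^p g_j(x),$$
where $x$ and the $y_j$ range over the domain of $X_i$. The last step holds because the right-hand sum consists of the terms with $y_1=\dots=y_p$. Combining with the functions in the remaining buckets gives $G_{i-1}\succeq\bigoplus_{x_i}G_i$. Iterating, $G_0\succeq\bigoplus_t\{C(t)\}=[V]$. □

## References

1. M. Abo Khamis, H.Q. Ngo, R. Pichler, D. Suciu, and Y.R. Wang. Convergence of Datalog over (pre-)semirings. arXiv:2105.14435.
2. S.M. Aji and R.J. McEliece. The generalized distributive law. *IEEE Transactions on Information Theory*, 46(2):325–343, 2000.
3. R.I. Brafman, E. Pilotto, F. Rossi, D. Salvagnin, K.B. Venable, and T. Walsh. The next best solution. In *Proceedings of AAAI*, 2011.
4. R. Dechter. Bucket elimination: A unifying framework for reasoning. *Artificial Intelligence*, 113:41–85, 1999.
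5. R. Dechter and I. Rish. Mini-buckets: A general scheme for bounded inference. *Journal of the ACM*, 50(2):107–153, 2003.
6. N. Flerova, E. Rollon, and R. Dechter. Bucket and mini-bucket schemes for M best solutions over graphical models. In *Graph Structures for Knowledge Representation and Reasoning*. Springer, 2012.
7. M.R. Garey and D.S. Johnson. *Computers and Intractability*. Freeman, 1979.
8. J. Goodman. *Parsing Inside-Out*. PhD thesis, Harvard University, 1998. arXiv:cmp-lg/9805007.
9. A.J.T. Gurney and T.G. Griffin. Lexicographic products in metarouting. In *Proceedings of ICNP*, 2007.
10. A.J.T. Gurney and T.G. Griffin. Pathfinding through congruences. In *Proceedings of RAMiCS*, 2011.
11. E.L. Lawler. A procedure for computing the k best solutions to discrete optimization problems and its application to the shortest path problem. *Management Science*, 18(7):401–405, 1972.
12. E. Minieka and D.R. Shier. A note on an algebra for the k best routes in a network. *Journal of the Institute of Mathematics and its Applications*, 11:145–149, 1973.
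13. M. Mohri. Semiring frameworks and algorithms for shortest-distance problems. *Journal of Automata, Languages and Combinatorics*, 7(3):321–350, 2002.
14. N. Tziavelis, W. Gatterbauer, and M. Riedewald. Any-k algorithms for enumerating ranked answers to conjunctive queries. arXiv:2205.05649.
15. T. Vieira. Automating the analysis and improvement of dynamic programming algorithms with applications to natural language processing. arXiv:2603.13242.
16. A. Wongseelashote. Semirings and path spaces. *Discrete Mathematics*, 26(1):55–78, 1979.
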